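# Systems with an unknown time-varying sensor delay: achievable delay, convex co-design and hardness for linear time-invariant control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which discrete-time linear plants can be stabilized by a linear time-invariant controller, of any order, when the measurement has an unknown delay varying arbitrarily between $d_m$ and $d_M$. When the delayed state is measured and $d_m\le d_M/2$, we determine the achievable delay up to universal constants. Its order is given by a formula involving only the unstable eigenvalues and the number of independent inputs. We then give LMIs that are necessary and sufficient for the existence of a controller together with a quadratic Lyapunov–Krasovskii functional, in two cases: a single output, and state measurement with at least as many independent inputs as unstable eigenvalues. For general multi-output plants we prove that stabilizability is NP-hard, even if the delay takes only two values. An example from the literature illustrates the results.

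## I. Introduction

Measurements sent over a network often arrive with a delay that is bounded, time-varying and unknown. The usual design method fixes a controller structure and a Lyapunov–Krasovskii functional (LKF), and derives sufficient linear matrix inequalities (LMIs). See [2] for an overview, [3] for the link with switched systems, and [4], [5] for recent conditions.

Alves Lima, Della Rossa, Gouaisbaut, Jungers and Tarbouriech [1] consider a plant whose state is measured through such a delay. They co-design a controller and an observer with a constant nominal delay, using path-complete LKFs and a structured Finsler multiplier. They also describe how difficult one-step convex co-design has been. Their conditions are sufficient only, which leaves two questions. How much delay can any linear observer-controller pair tolerate? And when can co-design be made convex without loss?

Earlier work on the first question gives upper bounds for single-loop plants with constant delay [6], and lower bounds by interpolation, also for multivariable plants and time-varying delays [7]. To our knowledge, bounds that match uniformly in the plant order and the number of inputs were not available.

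We treat both questions for linear time-invariant (LTI) controllers of arbitrary order, a class containing the compensators of [1]. The contributions are as follows.

i) For the plant of [1] with $d_m\le d_M/2$, we find the achievable delay up to universal constants (Theorem 1). The upper bound concerns actual stability, so it holds whatever certificate is used. The lower bound is attained by an LMI design.

ii) We give LMIs that are necessary and sufficient for quadratic stabilizability of single-output plants (Theorem 2). We do the same for the plant of [1] when it has at least as many independent inputs as unstable eigenvalues (Theorem 3).

iii) For general output matrices, we show that stabilizability is NP-hard to decide and that the achievable delay is NP-hard to approximate (Theorem 4).

**Notation.** $\operatorname{Log}$ is the principal logarithm, $^*$ is the conjugate transpose, and $\star$ is a block given by symmetry. An eigenvalue is *unstable* if $|\lambda|\ge1$. A rational matrix is *stable* if it is proper and has no pole in $|z|\ge1$. A *Euclidean norm* is one given by an inner product, and $\|\cdot\|_\infty$ is the supremum of the induced matrix norm on $|z|=1$.

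## II. Theoretical preliminaries

### A. Closed-loop system and problem formulation

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k-d(k)),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $(A,B)$ stabilizable and $(A,C)$ detectable. The delay is an arbitrary unknown sequence in $\mathcal D=\{d_m,\dots,d_M\}$, where $d_m\ge0$ and $\Delta:=d_M-d_m\ge1$. The plant of [1] has $C=I$.

Let $P(z)=C(zI-A)^{-1}B$. Let $\Lambda$ list the $n_u$ unstable eigenvalues of $A$ with algebraic multiplicity. Their spectral subspace is $\mathcal U$, and $A_u=A|_{\mathcal U}$.

A *controller* is a system of any finite order
$$\zeta(k+1)=A_c\zeta(k)+B_cy(k),\qquad u(k)=C_c\zeta(k)+D_cy(k),\tag{2}$$
with transfer matrix $K(z)$. With $\xi(k)=(x(k),\dots,x(k-d_M),\zeta(k))$, the interconnection is
$$\xi(k+1)=\mathcal A\xi(k)+\mathcal By(k),\qquad y(k)=\mathcal C_{d(k)}\xi(k),\tag{3}$$
where $\mathcal C_d\xi(k)=Cx(k-d)$.

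We call any system of the form (3) a *loop*, and put $F_d=\mathcal A+\mathcal B\mathcal C_d$. The loop is *stable* if the products of the $F_d$, $d\in\mathcal D$, decay uniformly exponentially. This is equivalent to asymptotic stability for every delay sequence, and to the existence of a norm with $\|F_d\|<1$ for all $d\in\mathcal D$ [8]. The loop is *quadratically stable* if this norm can be taken Euclidean, that is, if it has a quadratic LKF $\xi^\top Q\xi$.

**Problem 1.** Given (1), decide whether some controller makes (3) stable, or quadratically stable, and construct one.

For the interconnection of (1) and (2), we have $\mathcal C_d(zI-\mathcal A)^{-1}\mathcal B=z^{-d}PK$, and the nonzero eigenvalues of $\mathcal A$ are those of $A$ and $A_c$. If $v$ is an eigenvector of $A$ for $\lambda\in\Lambda$, then $\xi_\lambda=(v,\lambda^{-1}v,\dots,\lambda^{-d_M}v,0)$ satisfies
$$\mathcal A\xi_\lambda=\lambda\xi_\lambda,\qquad \mathcal C_d\xi_\lambda=\lambda^{-d}Cv.\tag{4}$$

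### B. Standard analysis tools

The next three lemmas adapt standard arguments. The first also shows that functionals of a longer history give no new quadratically stable loops.

**Lemma 1.** *Let two real or complex loops have the same transfer matrices $\mathcal C_d(zI-\mathcal A)^{-1}\mathcal B$, $d\in\mathcal D$, and let the first be quadratically stable. Then the first has no unreachable or unobservable unstable mode. If the matrix $\mathcal A$ of the second has no more unstable eigenvalues than that of the first, the second is quadratically stable.*

*Proof.* Stack the $\mathcal C_d$ into one output. The reachable and unobservable subspaces are invariant under every $F_d$. So the Kalman decomposition makes all $F_d$ block triangular. One diagonal block belongs to the minimal realization, and the others are the hidden blocks of $\mathcal A$.

A block triangular family is quadratically stable if and only if its diagonal families are: use restricted and quotient norms in one direction, and scale down the off-diagonal blocks in the other. Hence a loop is quadratically stable exactly when its minimal realization is and its hidden modes are stable. Both claims follow. ∎

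The second is a small-gain test of Kao–Lincoln type [9].

**Lemma 2.** *Suppose that $U$, $T:=PU$, $UP$ and $(I-T)P$ are stable, and that $d_M\|(z-1)T\|_\infty<1$ for some Euclidean norm on $\mathbb R^p$. Then a minimal realization of $K=-U(I-T)^{-1}$ quadratically stabilizes (1).*

*Proof.* Write $y=Cx+w$ and $v(k)=Cx(k)-Cx(k-1)$. The four stability assumptions say that the delay-free closed loop is internally stable. In that loop $v=-(1-z^{-1})Tw$. The bounded real lemma gives a positive definite quadratic form $V_0(\xi)$ whose increment is less than $|w|^2-d_M^2|v|^2$ when $\xi\ne0$. The increment of
$$V_0+d_M\sum_{j=1}^{d_M-1}(d_M-j)|v(k-j)|^2$$
is then less than $|w(k)|^2-d_M\sum_{j=0}^{d_M-1}|v(k-j)|^2$. This is nonpositive because $w(k)=-\sum_{j=0}^{d(k)-1}v(k-j)$. ∎

The third selects a square minimum-phase output.

**Lemma 3.** *Let $\operatorname{rank}B=m$. There is a nonempty open set of $C_0\in\mathbb R^{m\times n}$ for which $C_0B$ is invertible and $A_0=A-B(C_0B)^{-1}C_0A$ is Schur. For such $C_0$ and $P_0=C_0(zI-A)^{-1}B$, the matrix $(zP_0)^{-1}$ is stable and*
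$$\det(zP_0)=\det(C_0B)\,\frac{\det(zI-A_0)}{\det(zI-A)}.\tag{5}$$

*Proof.* Let $A+BK_0$ be a strict contraction for the inner product defined by $X\succ0$, and take $C_0=B^\top X$. Then $I-B(C_0B)^{-1}C_0$ is an orthogonal projection annihilating $B$. Its product with $A+BK_0$ is $A_0$, which is therefore Schur. Both conditions are open. The rest follows from $zP_0=C_0B+C_0A(zI-A)^{-1}B$. ∎

## III. Achievable delay with state measurements

### A. Statement of the main result

Define
$$\kappa=\max_{\lambda\in\Lambda}|\operatorname{Log}\lambda|+\frac1m\sum_{\lambda\in\Lambda}\log|\lambda|,\tag{6}$$
with $\kappa=0$ if $\Lambda$ is empty.

**Theorem 1.** *Let $\operatorname{rank}B=m$.*

*(i) For any $C$, if a controller (2) stabilizes (1), then $(d_M-d_m)\,\kappa<40$.*

*(ii) If $C=I$ and $d_M\,\kappa<1/50$, then a controller (2) quadratically stabilizes (1).*

For $C=I$ and $d_m\le d_M/2$ the two parts match up to a universal factor. For instance, fix $d_m=1$ and let $d^*$ and $d_q^*$ be the largest $d_M$ permitting stabilization and quadratic stabilization. Then
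$$\frac1{50\kappa}-1\le d_q^*\le d^*\le\frac{40}{\kappa}+1.$$
In this setting, path-complete or nonquadratic certificates can therefore improve on the best quadratic design by at most a constant factor, whatever the dimension. We have not optimized the constants.

**Remark 1.** The matrix $B$ enters only through its rank, so even inputs with no effect on the unstable modes help. A single-input Jordan block of size $n$ with eigenvalue $e^\sigma>1$ has $\kappa=(n+1)\sigma$. Appending $n-1$ decoupled states $x'(k+1)=u'(k)$ gives $\kappa=2\sigma$. Informally, the controller can send its own prediction through these states and receive it with the same unknown delay as the measurement.

### B. Necessary conditions for stabilization

*Proof of Theorem 1(i).* Fix a norm on the complexified state space with $\|F_d\|<1$ for all $d\in\mathcal D$. Every convex combination of the $F_d$ is then Schur.

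*Step 1: arguments.* Suppose $\Delta|\arg\lambda|\ge\pi$ for some $\lambda\in\Lambda$. The points $\lambda^{-d}$, $d\in\mathcal D$, then lie in no open half-plane bounded by a line through the origin. So a convex combination of them vanishes. By (4), the same combination of the $F_d$ has the eigenvalue $\lambda$, which is impossible. Hence $\Delta|\arg\lambda|<\pi$.

*Step 2: moduli.* Let $\ell=\lceil\Delta/2\rceil$. For $d\in\{d_m,d_m+\ell\}$, the delays $d,d+1,\dots,d+\ell-1$ are admissible and keep $y$ constant for $\ell$ steps. The corresponding product is
$$\Phi_d=\mathcal A^\ell+\sum_{i=0}^{\ell-1}\mathcal A^i\mathcal B\,\mathcal C_d.$$
By (4),
$$\Phi_{d_m+\ell}\,\xi_\lambda-\lambda^{-\ell}\Phi_{d_m}\xi_\lambda=(\lambda^\ell-1)\xi_\lambda .$$
Taking norms gives $|\lambda|^\ell-1<1+|\lambda|^{-\ell}$, that is,
$$|\lambda|^{\lceil\Delta/2\rceil}<1+\sqrt2.\tag{7}$$
Thus $s_\lambda:=\Delta\operatorname{Log}\lambda$ satisfies $0\le\operatorname{Re}s_\lambda<1.77$ and $|\operatorname{Im}s_\lambda|<\pi$. In particular $|s_\lambda|<4$.

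*Step 3: the sum.* The $m\times m$ sensitivity $S=(I-z^{-d_m}KP)^{-1}$ is stable. Since $\det S=\det(zI-\mathcal A)/\det(zI-F_{d_m})$, its determinant vanishes at each $\lambda\in\Lambda$ with at least the multiplicity of $\lambda$. Put
$$R=S\,(I-z^{-d_M}KP)=z^{-\Delta}I+(1-z^{-\Delta})S.$$
For $\theta\in[0,1]$ and $|z|\ge1$,
$$\det\big((1-\theta)I+\theta R\big)=\frac{\det\big(zI-(1-\theta)F_{d_m}-\theta F_{d_M}\big)}{\det(zI-F_{d_m})}\ne0.$$
So $R(z)$ has no eigenvalue in $(-\infty,0]$. Its principal square root is analytic in $z$ and has eigenvalues with positive real part.

Substitute $z=e^{s/\Delta}$ and define, for $\operatorname{Re}s>0$,
$$f(s)=\frac{\det(R^{1/2}-e^{-s/2}I)}{\det(R^{1/2}+I)}.$$
This analytic function has three properties.

- We have $|f|^2\le2^m$, because $|r|+1\le\sqrt2\,|r+1|$ when $\operatorname{Re}r\ge0$.
- At $s_0=2+2\pi i$ we have $|f(s_0)|^2\ge e^{-2m}$, because $|r+e^{-1}|\ge e^{-1}|r+1|$ when $\operatorname{Re}r\ge0$.
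- It vanishes at each $s_\lambda$ with $\operatorname{Re}s_\lambda>0$, with at least the multiplicity of $\lambda$. Indeed, $(R^{1/2}-e^{-s/2}I)(R^{1/2}+e^{-s/2}I)=(1-e^{-s})S$, and the second factor is invertible at $s_\lambda$ since $\operatorname{Re}e^{-s_\lambda/2}>0$ by Step 1.

Divide $f$ by the Blaschke factors $(s-s_\lambda)/(s+\bar s_\lambda)$, which preserves its bound. Since $|s_0+\bar s_\lambda|^2\le3.77^2+9\pi^2<104$,
$$e^{-2m}\le2^m\prod_{\lambda\in\Lambda}\Big(1-\frac{8\operatorname{Re}s_\lambda}{|s_0+\bar s_\lambda|^2}\Big)\le2^m\exp\Big(-\frac1{13}\sum_{\lambda\in\Lambda}\operatorname{Re}s_\lambda\Big).$$
Hence $\sum\operatorname{Re}s_\lambda\le13(2+\log2)m<36m$. Together with $|s_\lambda|<4$, this gives $\Delta\kappa<40$. ∎

### B′. Construction of a stabilizing controller

The design looks for an inner product in which the instability is shared among $m$ measured signals. This is an LMI, and we prove its feasibility by duality. A dual solution would give an invariant subspace carrying too much instability for the number of signals that see it. The next lemma excludes such subspaces.

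**Lemma 4.** *Let all eigenvalues of $J\in\mathbb R^{\nu\times\nu}$ have geometric multiplicity at most $m$. For almost every $G\in\mathbb R^{m\times\nu}$, every $J$-invariant subspace $\mathcal V$ satisfies*
$$\dim\mathcal V\le(1+\nu/m)\dim G\mathcal V.$$

*Proof.* For almost every $G$ the pair $(J,G)$ is observable. In that case, let $\mathcal V\ne0$ be invariant and put $w=\dim G\mathcal V$. The geometric multiplicities of $J|_{\mathcal V}$ are at most $w$. So $w\ge1$, and $\mathcal V$ is generated under $J$ by $w$ vectors.

Fix $1\le w\le m$ and $v>(1+\nu/m)w$. The $v$-dimensional invariant subspaces generated by $w$ vectors form a semialgebraic family. It is the image of a subset of $(\mathbb R^\nu)^w$, and the fibre over $\mathcal V$ is a nonempty open subset of $\mathcal V^w$. The family therefore has dimension at most $w(\nu-v)$.

For fixed $\mathcal V$, the condition $\dim G\mathcal V=w$ has codimension $(m-w)(v-w)$. Since
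$$(m-w)(v-w)-w(\nu-v)=mv-(m+\nu)w+w^2>0,$$
the matrices $G$ satisfying it for some member of the family form a null set. There are finitely many pairs $(v,w)$. ∎

We also need a bound on singular values that does not involve the dimension. It is a matrix variant of the classical weak-type estimates for Volterra operators [11].

**Lemma 5.** *Let $Y$ be real with $Y+Y^\top\succeq0$, and let its eigenvalues satisfy $|\operatorname{Im}\mu|\le\beta$. For $\tau>0$, at most $5\operatorname{tr}Y/(2\tau)$ singular values of $Y$ are greater than or equal to $\beta+\tau$.*

*Proof.* Put $Y$ in complex Schur form and subtract $i\operatorname{diag}(\operatorname{Im}\mu)$. The result $Y'$ has the same Hermitian part and has eigenvalues $\operatorname{Re}\mu\ge0$. If $w$ singular values of $Y$ are at least $\beta+\tau$, then $w$ singular values of $Y'$ are at least $\tau$. Hence
$$5^w\le\det(I+4\tau^{-2}Y'^*Y')\le|\det(I+2\tau^{-1}Y')|^2\le e^{4\operatorname{tr}Y/\tau},$$
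and $4/\log5<5/2$. ∎

*Proof of Theorem 1(ii).* If $\Lambda$ is empty, take $K=0$. Otherwise fix $\kappa'$ with $\kappa<\kappa'<1/(50d_M)$. Choose $\rho\in(0,1)$ with $1-\rho\le\kappa'$ and $(1+n_u/m)\log(1/\rho)\le\kappa'-\kappa$, and set
$$J=A_u/\rho,\qquad Y=(J-I)(J+I)^{-1}.$$
The quantity (6), computed for $J$, is at most $\kappa'<1/50$. An eigenvalue $e^{a+ib}$ of $J$, with $a+ib$ its principal logarithm, gives the eigenvalue $\mu=(\sinh a+i\sin b)/(\cosh a+\cos b)$ of $Y$. Therefore
$$\operatorname{Re}\mu>0,\qquad|\operatorname{Im}\mu|\le0.55\kappa',\qquad\max\operatorname{Re}\mu+\tfrac1m\operatorname{tr}Y\le0.55\kappa'.$$

*Step 1: choice of the measured signals.* By stabilizability, the geometric multiplicities of $J$ are at most $m$. Choose $C_0$ in the open set of Lemma 3 so that $C_u=C_0|_{\mathcal U}$ satisfies Lemma 4 on each of the finitely many spectral subspaces of $J$. Almost every choice does. In particular $(A_u,C_u)$ is observable.

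Let $\mathcal U_t$ be the spectral subspace of $Y$ for $\operatorname{Re}\mu>t$. For every $J$-invariant $\mathcal V$,
$$\operatorname{tr}Y|_{\mathcal V}=\int_0^{\max\operatorname{Re}\mu}\dim(\mathcal V\cap\mathcal U_t)\,dt\le0.55\,\kappa'\dim C_u\mathcal V,\tag{8}$$
because the integrand is at most $(1+\dim\mathcal U_t/m)\dim C_u\mathcal V$.

*Step 2: the design LMI.* We claim that there are $N\succ0$ and $X\succ0$ with
$$J^\top XJ-X=C_u^\top NC_u,\qquad Y^\top XY\prec4\kappa'^2X.\tag{9}$$
The equality determines $X=\sum_{k\ge1}(J^{-k})^\top C_u^\top NC_uJ^{-k}$, which is positive definite by observability.

Suppose that the inequality fails for every $N\succ0$. Separation from the positive definite cone gives $Z\succeq0$, $Z\ne0$, with $\operatorname{tr}Z(4\kappa'^2X-Y^\top XY)\le0$ for all such $N$. Put $W=\sum_{k\ge1}J^{-k}Z(J^{-k})^\top$. Since $Y$ commutes with $J$, we get
$$C_u(4\kappa'^2W-YWY^\top)C_u^\top\preceq0.\tag{10}$$

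The range $\mathcal V$ of $W$ is nonzero and $J$-invariant, so $w:=\dim C_u\mathcal V\ge1$. Write $W=VV^\top$ with $V$ injective, and define $J_0,Y_0$ by $JV=VJ_0$ and $YV=VY_0$. From $JWJ^\top-W=Z$ we obtain $J_0J_0^\top\succeq I$, whence
$$Y_0+Y_0^\top=2(J_0+I)^{-1}(J_0J_0^\top-I)(J_0+I)^{-\top}\succeq0.$$

By (10), $4\kappa'^2I-Y_0Y_0^\top$ is nonpositive on the range of $(C_uV)^\top$, which has dimension $w$. Thus $w$ singular values of $Y_0$ are at least $2\kappa'$. Lemma 5 with $\beta=0.55\kappa'$ and $\tau=1.45\kappa'$, combined with (8), gives
$$w\le\frac{2.5\cdot0.55}{1.45}\,w<w.$$
This contradiction proves (9).

*Step 3: the observer gain.* Give $\mathcal U$ the inner product $X$, and let $\Pi$ be the orthogonal projection onto $(\ker C_u)^\perp$. Give $\mathbb R^m$ an inner product for which $C_u$ is isometric on the range of $\Pi$. In orthonormal coordinates, $C_u^\top C_u=\Pi$ and $\|Y\|<2\kappa'$. Hence
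$$\|J-I\|=\|2Y(I-Y)^{-1}\|\le\delta:=5\kappa'.$$

Let $J=OH$ be the polar decomposition, with $O$ orthogonal. By (9), $H-I$ is positive semidefinite and vanishes on $\ker C_u$. Also $\|H-I\|\le\delta$. So $E=H-I+\delta\Pi$ satisfies $E=\Pi E\Pi$ and $\|E\|\le2\delta$. Define
$$L=\rho OEC_u^\top,\qquad A_L=A_u-LC_u=\rho O(I-\delta\Pi),\qquad T=C_u(zI-A_L)^{-1}L.$$
Then $A_L$ is Schur, $\|L\|\le2\delta$, and $\|A_L-I\|\le\delta+(1-\rho)+2\delta\le4\delta$.

Let $|z|=1$, $\eta\in\mathbb C^m$ and $e=(zI-A_L)^{-1}L\eta$. Then
$$ze=\rho O\,(e-\delta\Pi e+EC_u^\top\eta).$$
The vector in parentheses is at least as long as $e$ and has the same component in $\ker\Pi$. Therefore $|\Pi e|\le(1-\delta)|\Pi e|+2\delta|\eta|$, which gives $\|T(z)\|\le2$.

If $|z-1|\ge5\delta$, we also have $\|T(z)\|\le2\delta/(|z-1|-4\delta)$. The two bounds give
$$\|(z-1)T\|_\infty\le10\delta=50\kappa'<1/d_M.$$

*Step 4: the controller.* Since $(I-T)C_u(zI-A_u)^{-1}=C_u(zI-A_L)^{-1}$, the matrix $(I-T)P_0$ is stable and strictly proper. By Lemma 3, both $U=(zP_0)^{-1}zT$ and $UP_0=I-(zP_0)^{-1}z(I-T)P_0$ are stable. Lemma 2 applies to the plant $(A,B,C_0)$. Feeding the resulting controller with $C_0y$ completes the proof. ∎

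### C. Comparison with existing approaches

The upper bounds of [6] concern scalar loops, and the bounds of [7] guarantee stabilizability through interpolation. Theorem 1 gives two-sided bounds in closed form, for any Jordan structure and any number of inputs.

The square root in Step 3 of part (i) is a matrix form of the conformal mapping used for gain margins [10]. Sharing $\sum\log|\lambda|$ among several channels goes back to channel resource allocation [12], where the channels are distinct and their capacities are design variables. Here one delay acts on all signals. Condition (8) resembles the subspace conditions for Brascamp–Lieb inequalities [13].

## IV. Application to observer-controller design

We now turn from bounds up to constants to exact conditions, valid for all $d_m<d_M$.

### A. Plants with a single output

Let $p=1$, and write $\det(zI-A)=z^n+\sum_{j=1}^na_jz^{n-j}$ and $C\operatorname{adj}(zI-A)B=\sum_{j=1}^nb_jz^{n-j}$. Consider the auxiliary recursion
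$$\eta(k+1)=-\sum_{j=1}^na_j\eta(k+1-j)+\sum_{j=1}^nb_ju(k+1-j-d(k)).\tag{11}$$
It is not a model of (1), since it places the delay between the numerator and the denominator of $P$. Its advantage is that its state
$$\chi(k)=(\eta(k),\dots,\eta(k-n+1),\,u(k-1),\dots,u(k-n-d_M+1))$$
consists of outputs and past inputs. Write (11) as $\chi(k+1)=\mathbf A_{d(k)}\chi(k)+\mathbf B_{d(k)}u(k)$.

**Theorem 2.** *Let $p=1$. A controller (2) that quadratically stabilizes (1) exists if and only if there are $W=W^*$ and $Z$ with*
$$\begin{bmatrix}W&\mathbf A_dW+\mathbf B_dZ\\ \star&W\end{bmatrix}\succ0,\qquad d\in\mathcal D.\tag{12}$$
*One such controller is $u=ZW^{-1}\chi$, with $\eta$ replaced by $y$ in $\chi$. The same holds for complex plants and controllers.*

*Proof.* Connect a controller to (11), with $\eta$ as its input, and open the loop at the second sum in (11). The resulting transfer functions are $z^{-d}PK$. The nonzero open-loop eigenvalues are those of $A$ and $A_c$. By Lemma 1, the controller quadratically stabilizes (11) if and only if it quadratically stabilizes (1).

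Condition (12) is the usual one for $u=ZW^{-1}\chi$ to quadratically stabilize (11) [14]. Storing the past entries of $\chi$ in the controller adds only nilpotent hidden modes. This proves sufficiency.

Conversely, suppose that a controller quadratically stabilizes (11), and write its output as $u=K_1\chi+K_2\zeta$. The closed-loop matrices $\hat F_d$ satisfy
$$\begin{bmatrix}\hat W&\hat F_d\hat W\\ \star&\hat W\end{bmatrix}\succ0$$
for some $\hat W$. Keeping only the rows and columns of $\chi$ gives (12), with $W=\hat W_{11}$ and $Z=K_1\hat W_{11}+K_2\hat W_{21}$. ∎

### B. Plants with state measurements

Let $\mathrm{LMI}(\lambda)$ denote (12) for the scalar complex plant $1/(z-\lambda)$. Its variable $W$ has size $d_M+1$.

**Theorem 3.** *If (1) can be quadratically stabilized, then $\mathrm{LMI}(\lambda)$ is feasible for every $\lambda\in\Lambda$. The converse holds if $C=I$ and $\operatorname{rank}B=m\ge n_u$.*

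*Proof. Necessity.* Let every $F_d$ be a strict contraction in the norm $|\xi|^2=\xi^*Q\xi$, and put $h=\mathcal B^*Q\xi_\lambda$. If $h^*y=0$, then
$$|\mathcal A\xi_\lambda+\mathcal By|^2=|\lambda\xi_\lambda|^2+|\mathcal By|^2.\tag{13}$$
Since $|F_d\xi_\lambda|<|\xi_\lambda|$, it follows that $h\ne0$.

Given $\xi$ and a scalar $y'$, minimize $|\mathcal A\xi+\mathcal By|$ subject to $h^*y=y'$. The minimizer of least norm is linear in the data, say $y=G\xi+gy'$. Consider the scalar loop with matrices
$$\mathcal A'=\mathcal A+\mathcal BG,\qquad\mathcal B'=\mathcal Bg,\qquad\mathcal C_d'=h^*\mathcal C_d.$$
When $y'=\mathcal C'_d\xi$, the vector $\mathcal C_d\xi$ is feasible in the minimization. So $|(\mathcal A'+\mathcal B'\mathcal C_d')\xi|\le|F_d\xi|$, and the scalar loop is quadratically stable.

The shift structure of $\xi$ is unchanged, so the transfer functions of this loop are $z^{-d}\ell(z)$ with $\ell$ strictly proper. By (13), $G\xi_\lambda=0$. Thus $\lambda$ is an eigenvalue of $\mathcal A'$, and by Lemma 1 it is a pole of $\ell$. The proper controller $(z-\lambda)\ell(z)$ has one unstable pole fewer than $\ell$. By Lemma 1 it quadratically stabilizes $1/(z-\lambda)$, and Theorem 2 gives $\mathrm{LMI}(\lambda)$.

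*Sufficiency.* Theorem 2 gives a controller for each plant $1/(z-\lambda)$. For real $\lambda$ we take the real part of a solution of the LMI. For a conjugate pair we identify $\mathbb C$ with $\mathbb R^2$.

Let $\tilde A=\operatorname{diag}(A_u,0)\in\mathbb R^{m\times m}$, with $A_u$ in real Jordan form. Place the scalar controllers on the diagonal, followed by zeros. The resulting $\tilde K$ quadratically stabilizes the plant $(\tilde A,I,I)$, because the closed loop is block triangular.

Choose $C_0$ as in Lemma 3 and injective on $\mathcal U$, which is possible since $m\ge n_u$. After left multiplication by an invertible matrix, $C_0|_{\mathcal U}=[I\ \ 0]^\top$. Then $\Psi=(zI-\tilde A)P_0$ is stable, and (5) shows that $\Psi^{-1}$ is stable.

The controller $\Psi^{-1}\tilde K$ for the plant $(A,B,C_0)$ gives the same loop transfer matrices and the same unstable open-loop eigenvalues as $\tilde K$ for $(\tilde A,I,I)$. Lemma 1 concludes the proof. ∎

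### C. General plants

Some restriction on the output matrix is unavoidable in Theorems 1–3, as the next result shows. Its proof is in the Appendix.

**Theorem 4.** *Given a graph and an integer $D\ge1$, one can compute a minimal rational triple $(A,B,C)$, in time polynomial in the size of the graph and $\log D$, such that:*

*(i) if the graph is 3-colourable, a controller (2) quadratically stabilizes (1) for $\mathcal D=\{0,\dots,D\}$;*

*(ii) otherwise, no controller (2) stabilizes (1), for any $d_m<d_M$.*

Since 3-colourability is NP-complete [15], both versions of Problem 1 are NP-hard for each fixed pair $d_m<d_M$. For $d_m=1$, approximating the largest admissible $d_M$ within any constant factor is also NP-hard. Unless P = NP, no polynomial-time sufficient condition for stabilizability accepts all quadratically stabilizable plants.

### D. Numerical example

The example in [1] has $C=I$, $d_m=1$ and
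$$A=\begin{bmatrix}0.6693&-0.0042\\0.4231&1.0501\end{bmatrix},\qquad B=\begin{bmatrix}0.1647\\0.0960\end{bmatrix}.$$
The design there reaches $d_M=17$. The only unstable eigenvalue is $\lambda\approx1.045375$, so $\mathrm{LMI}(\lambda)$ is exact by Theorem 3.

Its feasibility can be shown by hand. For the plant $1/(z-\lambda)$, use the two-term approximation [16]
$$y=Mx+w,\qquad M=\tfrac12(z^{-d_m}+z^{-d_M}).$$
Then $|w(k)|\le\frac12\sum_{j=d_m}^{d_M-1}|v(k-j)|$, so the proof of Lemma 2 applies with $\Delta/2$ in place of $d_M$. For $0<\rho<1$, take
$$T=\frac{\lambda-\rho}{M(\lambda)(z-\rho)},\qquad K=-\frac{(z-\lambda)T}{1-MT}.$$
The nominal loop is internally stable because $M(\lambda)T(\lambda)=1$. As $\rho\to1$, $\|(z-1)T\|_\infty$ tends to $(\lambda-1)/M(\lambda)$. So $\mathrm{LMI}(\lambda)$ is feasible whenever
$$(d_M-d_m)(\lambda-1)<\lambda^{-d_m}+\lambda^{-d_M}.$$

For $d_M=28$ the two sides are about $1.225$ and $1.245$. On the other hand, (7) forces $\lceil\Delta/2\rceil\le19$. The best $d_M$ over all LTI controllers therefore lies between 28 and 39.

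### E. Discussion on convex design strategies

Rantzer and Megretski [17] convexified robust synthesis for constant rank-one uncertainty by an infinite-dimensional parameterization. Theorem 2 also exploits a scalar loop, but gives a finite LMI for an arbitrarily varying delay. Theorems 2 and 3 need no tuning scalar, nominal delay or prefixed gain. They are exact for a single quadratic LKF, not for path-complete families, and their controllers need not have the three-gain structure of [1].

Stability analysis of a given loop with switching delays is NP-hard [18], and so is static output feedback stabilization [19], [20]. In Theorem 4 the controller is free and of unrestricted order, and the only uncertainty is one delay common to all outputs.

## V. Conclusion

For delayed state measurements with $d_m\le d_M/2$, the delay achievable by LTI control is of order $1/\kappa$, and quadratic LKFs attain this order. Quadratic co-design is exactly convex for one output, and for state measurements with $m\ge n_u$ independent inputs. For general outputs it is NP-hard. We leave open the sharp constants in Theorem 1, an exact condition for $C=I$ and $m<n_u$, and the limits of time-varying controllers.

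## Appendix: Proof of Theorem 4

A stabilizing controller yields a Euclidean norm on the output space. We place poles and zeros so that the lengths of the coordinate vectors in that norm encode a colouring.

### A. The plant

Let the graph have vertices $1,\dots,p$, and let $e_a$ be the standard basis vectors. Let $r$ be $p^2$ plus the number of edges. Put
$$\Gamma=(r+3)^{7r},\quad\Theta=2D\Gamma,\quad\varepsilon=\Theta^{-6},\quad h=\Theta^{-5},\quad g=10\Theta^9,\quad t=129g^7.$$
The $p^2$ matrices
$$Z_a=I-2e_ae_a^\top,\qquad Z_{ab}=Z_a+t^{-2}e_ae_b^\top\quad(a\ne b)$$
are involutions. For each edge $\{a,b\}$, the matrix $N_{ab}=t^{-1}(e_a+e_b)(e_a-e_b)^\top$ has square zero.

List all $hZ_a$, $hZ_{ab}$ and $N_{ab}$ as $R_1,\dots,R_r$. Then $R_j^2=h_j^2I$ with $h_j\in\{h,0\}$. With $s=(z-1)/\varepsilon$, define
$$\pi_j(s)=\prod_{i\ne j}\big((s-i)^2-h_i^2\big),\qquad P_j=z^{1-2r}\pi_j(s)\Big(I+\frac{R_j}{s-j}\Big),\qquad P=[P_1\ \cdots\ P_r].$$
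The matrix $P$ is strictly proper, and its unstable poles lie at $s=1,\dots,r$. Its coefficients have polynomial bit length, so a minimal rational realization can be computed in polynomial time.

### B. A colouring gives a controller

Let $c_a\in\{0,1,2\}$ be a proper colouring, and use the norm $|y|^2=\sum_at^{2c_a}y_a^2$. Every involution above has norm at most 2, and every rank-one matrix $N_{ab}$ has norm at least 1. The Moore–Penrose inverses for this inner product thus satisfy $\|R_j^\dagger\|\le2/h$.

Let $U$ have the block rows
$$U_j=\alpha_j\,z^{2r-1}\,\frac{\prod_{i=1}^r(s-i)}{(s+1)^{3r-1}}\,R_j^\dagger .$$
It is stable, and
$$T=PU=\sum_j\varphi_j(s)\big((s-j)I+R_j\big)R_j^\dagger,\qquad\varphi_j=\alpha_j\frac{\pi_j(s)\prod_{i\ne j}(s-i)}{(s+1)^{3r-1}}.$$
Choose $\alpha_j$ so that $\varphi_j(j)=1$. Then $|\alpha_j|\le2^r(r+1)^{3r-1}$.

At $s=j$ we have $U=0$ and $T=R_jR_j^\dagger$, so $(I-T)R_j=0$. Hence $T$, $UP$ and $(I-T)P$ are stable.

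On $|z|=1$ we have $|s+1|\ge1$, so $|s-c|\le(r+3)|s+1|$ for $0\le c\le r+1$. Therefore
$$\|sT\|\le r\,2^r(r+1)^{3r-1}(r+3)^{3r-1}\cdot\frac3h\le\frac\Gamma h.$$
It follows that $D\|(z-1)T\|_\infty\le D\Gamma\varepsilon/h=1/2$, and Lemma 2 proves (i).

### C. A controller gives a colouring

Suppose that a controller stabilizes (1) for delays in $\{d,d+1\}$.

*Step 1: a norm.* Put $F=(F_d+F_{d+1})/2$ and $\mathcal C=(\mathcal C_d-\mathcal C_{d+1})/2$. Let $\Phi_k$ be the product of $k$ matrices drawn independently and uniformly from $F\pm\mathcal B\mathcal C$. By stability, $Q=\sum_{k\ge0}\mathbb E\,\Phi_k^\top\Phi_k$ converges, and
$$Q=I+F^\top QF+\mathcal C^\top\mathcal B^\top Q\mathcal B\mathcal C.$$
Let $X=\mathcal B^\top Q\mathcal B+\delta I$, with $\delta>0$ so small that $Q\succeq F^\top QF+\mathcal C^\top X\mathcal C$. Iterating gives
$$\sum_{k\ge0}(\mathcal CF^k\mathcal B)^\top X(\mathcal CF^k\mathcal B)\preceq X.$$
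From now on, norms on $\mathbb C^p$ are those defined by $X$. By Cauchy–Schwarz,
$$\|\mathcal C(zI-F)^{-1}\mathcal B\|\le(|z|^2-1)^{-1/2},\qquad|z|>1.\tag{14}$$

The Schur matrix $F$ describes the loop with measurement $MCx$, where $M=z^{-d}(1+z^{-1})/2$ has no zero in $|z|>1$. Put $U=-MK(I-MPK)^{-1}$ and $T=PU$. By internal stability, $U$, $T$, $UP$ and $(I-T)P$ are analytic in $|z|>1$.

The transfer matrix in (14) equals $-\frac{z-1}{z+1}T$. Regarding $T$ as a function of $s$, we obtain
$$\|T(s)\|\le5\varepsilon^{-3/2}=g/2\qquad\text{for }|s-j|\le\tfrac12,\quad j=1,\dots,r.\tag{15}$$

*Step 2: the involutions have norm at most $g$.* Let $R_j=hZ$. Analyticity of $(I-T)P_j$ gives $T(j)=I$. At $s=j\pm h$ the other blocks of $P$ vanish, and $P_j$ is a multiple of $I\pm Z$. So $T_\pm=T(j\pm h)$ satisfy $ZT_\pm=\pm T_\pm$, and
$$Z(T_++T_-)=T_+-T_-.$$
Cauchy's estimates and (15) give $\|T_++T_--2I\|\le8gh^2=80/\Theta\le1$. Hence $\|(T_++T_-)^{-1}\|\le1$ and $\|Z\|\le g$.

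*Step 3: the edge matrices have norm at least $1/g$.* Let $R=R_j$ have square zero, and put $\sigma=s-j$. The other blocks of $P$ vanish to second order at $\sigma=0$. Let $U_j$ be the $j$th block row of $U$, and $V(\sigma)=z^{1-2r}\pi_jU_j$. Then
$$T=(I+R/\sigma)V+O(\sigma^2).$$
Analyticity of $U_jP_j$ gives $V(0)R=0$, and analyticity of $(I-T)P_j$ gives $T(j)R=R$. Since $T(j)=V(0)+RV'(0)$, we get $RV'(0)R=R$.

Moreover $RT=RV+O(\sigma^2)$, so $RT'(j)R=R$. By (15), $\|T'(j)\|\le g$. Hence $\|R\|\ge1/g$.

*Step 4: the colouring.* Let $\omega_a=|e_a|$, and let $\omega_a^*$ be the norm of the functional $e_a^\top$. Step 2 gives
$$1\le\omega_a\omega_a^*=\tfrac12\|I-Z_a\|\le g,\qquad\frac{\omega_a}{\omega_b}\le\omega_a\omega_b^*=t^2\|Z_{ab}-Z_a\|\le2gt^2\quad(a\ne b).$$
For an edge with $\omega_a\ge\omega_b$, Step 3 gives
$$\frac1g\le t^{-1}(\omega_a+\omega_b)(\omega_a^*+\omega_b^*)\le\frac{4g}{t}\,\frac{\omega_a}{\omega_b}.$$
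Thus $\omega_a/\omega_b\ge q:=t/(4g^2)$ along every edge, while all ratios are at most $2gt^2<q^3$. It follows that $\lfloor\log_q(\omega_a/\min_b\omega_b)\rfloor\in\{0,1,2\}$ is a proper colouring. This proves (ii). ∎
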